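\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Second-order singular value distribution of Jacobi weighted histopolation matrices on smooth quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the second term in the singular value distribution of Jacobi weighted histopolation matrices. The mesh is the image of a uniform grid under a smooth map with positive derivative, subject to a transversality condition which holds for the uniform mesh. For the unscaled matrices with Jacobi parameters $-1<\alpha,\beta<3/2$, and for any smooth compactly supported $f$, we prove that $\sum_j f(\sigma_j^2)=A(f)N+B(f)\log N+O(1)$. The coefficient $A(f)$ comes from the known Generalized Locally Toeplitz (GLT) symbol. The coefficient $B(f)$ is explicit, and it comes from the points where aliasing makes two jump curves of the symbol cross. For the matrices normalized in the weighted $L^2$ norm, the same formula holds for all $\alpha,\beta>-1$ and all such $f$ supported below $1$. We deduce a law of Landau--Widom type, which gives the numerical rank at any sufficiently small fixed threshold with error $o(\log N)$. In the normalized case the singular values plunge along an explicit universal profile, also when the Jacobi weight is multiplied by a positive continuous function.
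\end{abstract}

\section{Introduction}

Histopolation recovers a polynomial from its averages over the cells of a mesh; see, e.g., \cite{BE}. The singular values of the associated matrix decide how many components of the polynomial can be recovered from data of a given accuracy, and hence where a regularized solver should truncate.

Guessab, Nudo and Serra-Capizzano \cite{GNS1} studied the $N\times N$ histopolation matrices $H_N$ for the weights
\[
\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,\quad x\in(-1,1).
\]
They proved that several rescalings of $\{H_N\}_N$ are zero-distributed. In their experiments the unscaled singular values follow a curve and then fall abruptly, near the index $0.8N$. They asked for a sharper asymptotic description, and for the features which persist beyond Jacobi weights. In \cite{GNS2} the same authors found the Generalized Locally Toeplitz (GLT) symbol $\kappa$ of $\{H_NH_N^\top\}_N$. It describes $\sum_jf(\sigma_j^2)$ up to $o(N)$, and it vanishes on a set of explicit relative measure $\mu_0$. This locates the fall within $o(N)$ indices, but gives neither its width nor its shape. No GLT symbol can do so, since a symbol is insensitive to perturbations of rank $o(N)$ \cite{GS}. The exponential estimates of \cite{BS,SU}, for monomial histopolation and for Vandermonde-like matrices, concern the extreme singular values.

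Here we obtain the next term of the distribution. The nodes are $x_i=g(i/N)$, with $g$ smooth and $g'>0$, and we assume that $q=g'/\sqrt{1-g^2}$ has nonzero derivative wherever it is a multiple of $\pi$. For $-1<\alpha,\beta<3/2$ and $f\in C_c^\infty(\R)$, Theorem~\ref{thm:main} states that
\[
\sum_{j=1}^Nf\left(\sigma_j(H_N)^2\right)=\frac N{2\pi}\iint f(\kappa)\,dy\,d\theta
+\log N\sum_{y:\ q(y)\in\{\pi,3\pi,\dots\}}\mathcal B\left(f;\kappa(y,\pi),d(y)\right)+O(1),
\]
where $d(y)$ is the jump of the symbol and $\mathcal B$ is the integral \eqref{eq:B}. We also treat the matrix $\widehat H_N$ of the histopolation operator in the norm of $L^2(\omega_{\alpha,\beta})$, for all $\alpha,\beta>-1$ and $f$ supported below $1$. As a consequence, the fall occupies a window of order $\log N$ and has a definite shape. If $m$ is the number of solutions of $q(y)=\pi$, then for each fixed $\tau\in\R$,
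\begin{equation}\label{eq:profile}
\sigma_{j_N}(\widehat H_N)\longrightarrow\frac2\pi\sqrt{1-\frac1{\sqrt{1+e^{-\tau}}}}
\quad\text{if}\quad
j_N=(1-\mu_0)N+\left(\frac{m\tau}{4\pi^2}+o(1)\right)\log N .
\end{equation}
The limit depends neither on the mesh nor on $\alpha,\beta$. It is unchanged when the weight is multiplied by a positive continuous function.

The prototype of such results is the theorem of Landau and Widom \cite{LW} on time and frequency limiting. Related trace formulas for discontinuous symbols are due to Widom \cite{W}, Basor \cite{Ba} and Sobolev \cite{So}. There the logarithm arises where a sharp cutoff in space meets a jump in frequency, and our computation at a single crossing follows the Mellin transform idea of \cite{LW,W}. In the present problem the ends of the interval contribute no logarithm, and the only cutoff involved is the bound on the degree. The new point is that the mesh folds the two edges of this cutoff onto each other. Near a crossing the Gram matrix behaves like a \emph{sum} of two noncommuting projections, and for this reason \eqref{eq:profile} differs from the profile in \cite{LW}.

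Section~\ref{sec2} introduces the matrices and proves the estimates from approximation theory. Section~\ref{sec3} collects the operator tools. Section~\ref{sec4} contains the two-term formula and its consequences. Section~\ref{sec5} evaluates the constants in some examples, and Section~\ref{sec6} lists open problems.

\section{Weighted Jacobi histopolation}\label{sec2}

Throughout, $c$ and $C$ denote positive constants independent of $N$, and singular values are arranged in nonincreasing order. We identify $\T=\R/2\pi\Z$ with $[-\pi,\pi]$.

\subsection{Jacobi polynomial estimates}

Let $v$ be a Jacobi weight with exponents larger than $-1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_v$ for the inner product and the norm of $L^2(v)$. For $j\ge1$, let $p_j$ be the orthonormal polynomial of degree $j-1$, and put $F_j=\langle F,p_j\rangle$. Let $Q_N$ be the orthogonal projection onto $\mathbb P_{N-1}$. The Jacobi differential equation and Bessel's inequality give, for Lipschitz $F$,
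\begin{equation}\label{eq:bessel}
\sum_j(j-1)^2F_j^2\le C\,\mathcal E(F),\qquad \mathcal E(F)=\int_{-1}^1(1-x^2)F'(x)^2v(x)\,dx .
\end{equation}
A function $\chi\in C^\infty([-1,1])$ is within $C_r(1+n)^{-r}$ of $\mathbb P_n$ in the uniform norm, for every $r$. Hence
\begin{equation}\label{eq:decay}
|\langle\chi p_j,p_l\rangle|\le \frac{C_r}{(1+|j-l|)^{r}},\qquad
\|(I-Q_N)\chi p_j\|_v\le \frac{C}{(N+1-j)^{2}}\quad(j\le N).
\end{equation}
The next lemma is a form of the IMS localization formula \cite{CFKS}.

\begin{lemma}\label{lem:ims}
Let $\chi_1,\chi_2\in C^\infty([-1,1])$ be real, with $\chi_1^2+\chi_2^2=1$, and let $n_0\ge0$. There is $n_1\ge n_0$ such that
\[
\sum_{k=1}^2\sum_{j\ge1}\frac{\langle\chi_kF,p_j\rangle^2}{j+n_1}\le\sum_{j\ge1}\frac{F_j^2}{j+n_0},\qquad F\in L^2(v).
\]
\end{lemma}

\begin{proof}
Let $R$ be diagonal in the basis $\{p_j\}$, with entries $R_j=(j+n_1)^{-1}$. The $(j,j')$ entry of $\sum_k\chi_kR\chi_k-R$ is
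\[
\sum_k\sum_l\langle\chi_kp_j,p_l\rangle\langle\chi_kp_l,p_{j'}\rangle(R_l-R_{j'}).
\]
We have $|R_l-R_{j'}|\le|l-j'|(1+|j-l|)R_jR_{j'}$. By \eqref{eq:decay}, the entry is at most $CR_jR_{j'}(1+|j-j'|)^{-2}$ in modulus. Schur's test gives $\sum_k\chi_kR\chi_k\preceq R+C_1R^2$, with $C_1$ independent of $n_1$. For $n_1=n_0+C_1$ we have $R_j+C_1R_j^2\le(j+n_0)^{-1}$.
\end{proof}

\subsection{The histopolation matrices and their symbols}

Let $g\in C^\infty([0,1])$ satisfy $g(0)=-1$ and $g(1)=1$. We set
\[
x_i=g(i/N),\quad s_i=[x_{i-1},x_i],\quad h_i=|s_i|,\quad
\Theta=\arccos(-g),\quad q=\Theta'=\frac{g'}{\sqrt{1-g^2}} .
\]
In the whole paper we assume that
\begin{equation}\label{eq:mesh}
g'>0\ \text{ on }[0,1],\qquad q'(y)\ne0\ \text{ whenever }q(y)\in\pi\Z .
\end{equation}
In particular $q$ is bounded away from zero and tends to infinity at both endpoints. For $\alpha,\beta>-1$ and $\omega=\omega_{\alpha,\beta}$, we consider the $N\times N$ matrices
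\[
\text{(I)}\ \ [H_N]_{i,j}=\frac1{h_i}\int_{s_i}P_{j-1}^{(\alpha+1,\beta+1)}\omega\,dx,
\qquad
\text{(II)}\ \ [\widehat H_N]_{i,j}=\frac{\int_{s_i}\widehat P_{j-1}^{(\alpha,\beta)}\omega\,dx}{\big(\int_{s_i}\omega\,dx\big)^{1/2}} .
\]
Here $P_j$ and $\widehat P_j$ are the standard and the orthonormal Jacobi polynomials. The first matrix is that of \cite{GNS1,GNS2}. The second represents, in orthonormal bases of subspaces of $L^2(\omega)$, the map sending a polynomial to the step function of its weighted cell means.

We treat both cases together. Let $G_N$ be $H_NH_N^\top$ or $\widehat H_N\widehat H_N^\top$. Then
\begin{equation}\label{eq:G}
G_N=\sum_{j=1}^N\ell_j\,\ba_j\ba_j^\top,\qquad \ba_j=\left[\langle U_i,p_j\rangle\right]_{i=1}^N,
\end{equation}
with the data in the following table, which also defines two functions $\ell$ and $W$. We put $c_0=2^{\alpha+\beta+2}$ and $K_j=\|P_j^{(\alpha+1,\beta+1)}\|_v^2$.
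\[
\begin{array}{c|ccccc}
&v&U_i&\ell_j&\ell(\eta)&W(y)\\ \hline
\text{(I)}\rule{0pt}{22pt}&\omega_{\alpha+1,\beta+1}&\dfrac{\sqrt{c_0}\,\mathbf 1_{s_i}}{\sqrt N\,h_i(1-x^2)}&\dfrac{NK_{j-1}}{c_0}&\dfrac1{|\eta|}&\dfrac{c_0\,\omega_{\alpha-1,\beta-1}(g(y))}{g'(y)}\\[12pt]
\text{(II)}&\omega&\big(\int_{s_i}\omega\big)^{-1/2}\mathbf 1_{s_i}&1&1&1
\end{array}
\]
In case (I), the formula for the Jacobi norms gives $N/\ell_j=j+O(1)$. With $\varsigma(\xi)=\sin(\xi/2)/(\xi/2)$, we define
\begin{equation}\label{eq:kappa}
\zeta(y,\xi)=W(y)\,\ell\!\left(\frac{\xi}{q(y)}\right)\varsigma(\xi)^2,\qquad
\kappa(y,\theta)=\sum_{k\in\Z:\ |\theta+2k\pi|<q(y)}\zeta(y,\theta+2k\pi).
\end{equation}
The strict inequality matters, since we shall use point values of $\kappa$. In case (II) we have $\zeta=\varsigma^2$. In case (I) we have
\[
\zeta(y,\xi)=c_0\,\omega_{\alpha-\frac32,\beta-\frac32}(g(y))\,\frac{\varsigma(\xi)^2}{|\xi|},
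\]
and $\kappa$ is the symbol of \cite[Theorem 2.1]{GNS2}. In both cases $\kappa$ vanishes exactly where $|\theta|\ge q(y)$, a set of relative measure
\[
\mu_0=\int_0^1\left(1-\frac{q(y)}\pi\right)_+dy .
\]
The symbol jumps across the curves $\theta=\pm q(y)$ modulo $2\pi$. These meet at $\theta=\pi$ when $y$ belongs to the set $\mathcal F$ of \emph{fold points}, and there both jumps equal $d(y)$:
\[
\mathcal F=\left\{y\in(0,1):q(y)\in\{\pi,3\pi,5\pi,\dots\}\right\},\qquad d(y)=\zeta(y,q(y)).
\]
By \eqref{eq:mesh}, each compact subset of $(0,1)$ contains finitely many fold points.

We now describe the vectors $\ba_j$ away from the endpoints, as in \cite[Lemma 3.1]{GNS2}. Vectors of $\R^N$ are extended by zero to $\ell^2(\Z)$. Let $D_N(u)=\operatorname{diag}(u(i/N))$, and let $S:\ell^2(\Z)\to L^2(\R)$ be the isometry
\[
S\bu=\sqrt N\sum_iu_i\mathbf 1_{[(i-1)/N,\,i/N]} .
\]
The signs of the $p_j$ do not affect \eqref{eq:G}. If they are suitably chosen, Darboux's formula \cite[Theorem 8.21.8]{Sz} reads
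\begin{equation}\label{eq:darboux}
p_j(g)\sqrt{v(g)g'}=\varphi_j+O(1/j),\qquad \varphi_j=\sqrt{2q/\pi}\,\cos(j\Theta+\phi_0),
\end{equation}
uniformly on compact subsets of $(0,1)$, with $\phi_0$ smooth and independent of $j$.

\begin{lemma}\label{lem:columns}
Let $\chi\in C_c^\infty(0,1)$ and $\bz_j=S^*(\chi\sqrt W\varphi_j)$. Then $\|\bz_j\|\le C$ and $\|D_N(\chi)\ba_j-\bz_j\|\le C/j$ for $1\le j\le N$.
\end{lemma}

\begin{proof}
On $[(i-1)/N,i/N]$ we have $\chi(i/N)U_i(g)\sqrt{v(g)g'}=\sqrt N(\chi\sqrt W+O(1/N))$. Substitute $x=g(y)$ in $\langle U_i,p_j\rangle$ and use \eqref{eq:darboux}. The entries of $\bz_j$ are $O(N^{-1/2})$, and those of the difference are $O(N^{-1/2}j^{-1})$.
\end{proof}

Near the endpoints we only need a lower bound. Given $n_1\ge0$, we put $\tilde\ell_j=N/(j+n_1)$ in case (I) and $\tilde\ell_j=1$ in case (II).

\begin{lemma}\label{lem:ends}
In case (I) assume that $\alpha,\beta\le3/2$. There is a level $\Gamma\in(0,\infty]$, with
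\[
\Gamma=\infty\ \text{ in case (I) if }\alpha,\beta<3/2,\qquad \Gamma=1\ \text{ in case (II)},
\]
such that for every $\Gamma_2<\Gamma$ there is $\delta\in(0,1/2)$ with the following properties.
\begin{itemize}
\item[(a)] We have $\kappa(y,\theta)>\Gamma_2$ if $y\notin[\delta,1-\delta]$ or $|\theta|<\delta$.
\item[(b)] Let $n_1$ be fixed and $N$ large. If $\bu\in\R^N$ is supported on the indices $2\le i\le N-1$ with $i/N\notin[\delta,1-\delta]$, then
\[
\sum_{j=1}^N\tilde\ell_j(\ba_j^\top\bu)^2\ge\sum_i\max\left\{\Gamma_2,\tfrac12\|U_i\|_v^2\right\}u_i^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $|\theta|<q(y)$, then $\kappa(y,\theta)\ge\zeta(y,\theta)\ge\zeta(y,\pi)$. This gives (a) in case (I), and for small $\theta$ in case (II). Since $\sum_k\varsigma(\theta+2k\pi)^2=1$, in case (II) we also have $\kappa\ge1-C/q$, which completes (a).

For $2\le i\le N-1$, the functions $1-x^2$, $v$ and $U_i$ vary on $s_i$ by bounded factors. Put $q_i=q(i/N)$ and $\nu_i=N/q_i$. Then $\nu_i\ge c\sqrt N$, and $\nu_i$ is comparable to $\sqrt{1-x_i^2}/h_i$. Let $U=\sum_iu_iU_i$, so that $\ba_j^\top\bu=\langle U,p_j\rangle$.

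\emph{Case (I).} Let $T_i$ be the tent function on $s_i$ with $\|T_i\|_v=1$. Then $\langle U_i,T_i\rangle\ge c\|U_i\|_v$ and $\mathcal E(T_i)\le C\nu_i^2$. Let $F=\sum_iw_iT_i$. Splitting this sum according to the size of $\nu_i$ and using \eqref{eq:bessel}, we get, for $k\ge0$,
\[
\sum_{j>k}F_j^2\le2\sum_{\nu_i>k}w_i^2+C\sum_{\nu_i\le k}\frac{\nu_i^2}{k^2}w_i^2 .
\]
Summation over $k$ gives $\sum_j(j+n_1)F_j^2\le C\sum_i\nu_iw_i^2$, with $C$ independent of $n_1$ as soon as $\min_i\nu_i\ge n_1+1$. We choose $w_i=u_i\|U_i\|_v/\nu_i$ and apply the Cauchy--Schwarz inequality to $\langle U,F\rangle\ge c\sum_i\nu_iw_i^2$. This yields
\[
\sum_{j\ge1}\frac N{j+n_1}\langle U,p_j\rangle^2\ge c\sum_iq_i\|U_i\|_v^2u_i^2 .
\]
The terms with $j>N$ add up to at most $\|U\|_v^2=\sum_i\|U_i\|_v^2u_i^2$. Hence the left-hand side in (b) is at least $\sum_i(cq_i-1)\|U_i\|_v^2u_i^2$. Now $q_i$ is large when $\delta$ is small, and $q_i\|U_i\|_v^2\ge c\,\omega_{\alpha-3/2,\beta-3/2}(x_i)$. The last function is bounded away from zero, and it tends to infinity at $\pm1$ if $\alpha,\beta<3/2$. This proves (b).

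\emph{Case (II).} Here $\|U\|_v=\|\bu\|$. Let $\eta$ be the largest value of $1/q_i$ on the support of $\bu$. On each $s_i$, multiply $U$ by the trapezoidal function which vanishes at the ends of $s_i$ and equals $1$ at distance at least $\eta h_i$ from them. The resulting function $F$ satisfies $\|U-F\|_v^2\le C\eta\|\bu\|^2$ and $\mathcal E(F)\le C\eta N^2\|\bu\|^2$. By \eqref{eq:bessel}, $\|(I-Q_N)U\|_v^2\le C\eta\|\bu\|^2$. Thus the left-hand side in (b) is at least $(1-C\eta)\|\bu\|^2$, and $\eta\to0$ as $\delta\to0$.
\end{proof}

\section{Notation and basic tools}\label{sec3}

\subsection{Calculus modulo bounded trace norm}

For two sequences of operators, whose index $N$ is often omitted, we write
\[
A\equiv B\quad\text{if}\quad\|A-B\|_{S,1}=O(1),
\]
where $\|\cdot\|_{S,1}$ is the trace norm. This relation takes the place of equality up to a zero-distributed sequence.

On $L^2(\R)$, let $\D=-\ii\,d/dy$, and let
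\[
\Op(a)F(y)=\frac N{2\pi}\iint e^{\ii N(y-y')\xi}\,a\!\left(\frac{y+y'}2,\xi\right)F(y')\,dy'\,d\xi
\]
be the Weyl quantization of $a$. The projection $\Pi=\mathbf 1(\D<0)$ has kernel $\frac12\delta(y-y')+\mathrm{p.v.}\,(2\pi\ii(y-y'))^{-1}$. For smooth real $\phi$ we set $\Pi_\phi=e^{\ii N\phi}\Pi e^{-\ii N\phi}$. We use the following rules, in which $a\in C_c^\infty(\R^2)$.

\begin{enumerate}
\item[\textbf{R1}] Let $A,B$ be sequences of bounded self-adjoint operators, whose norms may grow with $N$. If $AY\equiv YB$ and $f'\in C_c^\infty(\R)$, then $f(A)Y\equiv Yf(B)$.

\item[\textbf{R2}] If $b$ and all its derivatives are bounded, then $\|\Op(b)\|\le C$ and
\[
\Op(a)\Op(b)\equiv\Op(b)\Op(a)\equiv\Op(ab).
\]
Moreover $\tr\Op(a)=\frac N{2\pi}\iint a$, and $\Op(a)\equiv a(y,\D/N)$, the left quantization.

\item[\textbf{R3}] We have $e^{-\ii N\phi}\Op(a)e^{\ii N\phi}\equiv\Op(a(y,\xi+\phi'(y)))$. If $t$ is an increasing diffeomorphism of $\R$ and $\mathcal UF=\sqrt{t'}\,F\circ t$, then $\mathcal U\Op(a)\mathcal U^*\equiv\Op(a(t(y),\xi/t'(y)))$. Also $\chi\,\mathcal U\Pi\mathcal U^*\chi\equiv\chi\Pi\chi$ for $\chi\in C_c^\infty(\R)$.

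\item[\textbf{R4}] We have $\Op(a)\Pi_\phi\equiv\Pi_\phi\Op(a)$ and
\[
\tr\Op(a)\Pi_\phi=\frac N{2\pi}\iint_{\xi<\phi'(y)}a+O(1).
\]
If $\supp a$ lies below the curve $\xi=\phi'(y)$, then $\Op(a)\Pi_\phi\equiv\Op(a)$. If it lies above, then $\Op(a)\Pi_\phi\equiv0$.
\end{enumerate}
For fixed supports, the errors in R2--R4 are bounded linearly by a fixed $C^r$ norm of each symbol.

Rule R1 follows by Fourier inversion from Duhamel's bound $\|e^{\ii sA}Y-Ye^{\ii sB}\|_{S,1}\le|s|\,\|AY-YB\|_{S,1}$. Rule R2 and the first two statements of R3 are standard \cite{DS,Zw}: the remainders are $N^{-1}$ times operators of trace norm $O(N)$. The last statement of R3 holds because the difference has a smooth compactly supported kernel, independent of $N$. In R4 we may take $\phi=0$, by R3. In the Fourier variable, $\Op(a)$ has kernel $(2\pi)^{-1}\tilde a(\eta-\eta',(\eta+\eta')/2N)$, where $\tilde a$ is the Fourier transform of $a$ in $y$. On the quadrants $\eta\eta'<0$, this kernel and its derivatives decay rapidly, uniformly in $N$. This gives the commutation, and integration over the diagonal gives the trace. The last two statements follow from R2 by inserting a function of $\D/N$.

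\subsection{Two crossing projections}

Consider the map $F\mapsto e^{s/2}(F(e^s),F(-e^s))$, followed by the Fourier transform in $s$. It turns a bounded operator $Z$ on $L^2(\R)$ which commutes with dilations into multiplication by a $2\times2$ matrix $Z(\tau)$. Multiplication by $\mathbf 1(y>0)$ becomes $\operatorname{diag}(1,0)$. The Fourier transforms of $1/\sinh(s/2)$ and $1/\cosh(s/2)$ give
\begin{equation}\label{eq:mellin}
\Pi(\tau)=\frac12\begin{bmatrix}1-\tanh\pi\tau&-\ii/\cosh\pi\tau\\ \ii/\cosh\pi\tau&1+\tanh\pi\tau\end{bmatrix}.
\end{equation}
Let $\mathcal Z$ be the space of those $Z$ for which both $Z(\tau)$ and the matrix of the Fourier conjugate of $Z$ are Schwartz functions of $\tau$.

\begin{lemma}\label{lem:mellin}
Let $Z\in\mathcal Z$ and $a\in C_c^\infty(\R^2)$. If $a(0)=0$, then $\Op(a)Z\equiv0$, with a bound given by a $C^r$ norm of $a$ times finitely many Schwartz seminorms of $Z$. In general,
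\[
\tr\Op(a)Z=a(0)\,\frac{\log N}{2\pi}\int_\R\tr Z(\tau)\,d\tau+O(1).
\]
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(\R)$ be even and equal to $1$ on a large interval. If $a(0)=0$, we write $a=a_1\,y\chi(y)+a_2\,\xi\chi(\xi)$ with $a_1,a_2\in C_c^\infty(\R^2)$. In the variable $s$, the operator $y\chi(y)Z$ has a Schwartz kernel, so it is of trace class. By Fourier conjugation, so is $(\D/N)\chi(\D/N)Z$, and its trace norm does not depend on $N$ because $Z$ commutes with dilations. The first claim now follows from R2.

For the second claim it is therefore enough to study
\[
T(N)=\tr\chi(\D/N)\chi(y)Z=\tr\chi(\D)\chi(y/N)Z
\]
for real $N\ge1$. Let $\chi_*(y)=-y\chi'(y)$. Differentiating and dilating back, we obtain $NT'(N)=\tr\chi(\D/N)\chi_*Z$. Both $\chi_*Z$ and $\D\chi_*Z$ have Schwartz kernels in $s$, and $|1-\chi(\eta/N)|\le C|\eta|/N$. Since $\int\chi_*(e^s)\,ds=1$, we find
\[
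NT'(N)=\tr\chi_*Z+O(1/N)=\frac1{2\pi}\int_\R\tr Z(\tau)\,d\tau+O(1/N).
\]
It remains to integrate in $N$.
\end{proof}

For a smooth $f$ and real numbers $b,d$, we define
\begin{equation}\label{eq:B}
\begin{gathered}
\mathcal B(f;b,d)=\frac1{2\pi^2}\int_0^1\frac{\Delta(t)-t^2\Delta(1)}{t(1-t^2)}\,dt,\\
\Delta(t)=f(b+d+td)+f(b+d-td)-2f(b+d).
\end{gathered}
\end{equation}
For $d\ge0$ this depends only on the values of $f$ on $[b,b+2d]$, and it vanishes if $d=0$.

\begin{proposition}\label{prop:corner}
Let $a_0,a_1,a_2\in C_c^\infty(\R^2)$ be real, let $P_1=\Pi_{\phi_1}$ and $P_2=I-\Pi_{\phi_2}$, and put
\[
M=\Op(a_0)+\sum_{k=1}^2P_k\Op(a_k)P_k,\qquad
\mu=a_0+a_1\mathbf 1_{\{\xi<\phi_1'\}}+a_2\mathbf 1_{\{\xi>\phi_2'\}} .
\]
Assume that the curves $\xi=\phi_1'(y)$ and $\xi=\phi_2'(y)$ cross transversally at $z_0$, and that $a_1(z_0)=a_2(z_0)=d$. Then, for smooth $f$ and smooth $a$ supported sufficiently close to $z_0$,
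\[
\tr\Op(a)f(M)=\frac N{2\pi}\iint af(\mu)+a(z_0)\,\mathcal B(f;a_0(z_0),d)\log N+O(1).
\]
If $a_1$ or $a_2$ vanishes identically, the formula holds without the logarithmic term and without any assumption at $z_0$.
\end{proposition}

\begin{proof}
Since $\|M\|\le C$, we may assume that $f$ has compact support.

\emph{Normal form.} Conjugation by $e^{\ii N\phi_1}$ reduces us to $\phi_1=0$. By the Morse lemma, an increasing change of variable then gives $z_0=0$ and $\phi_2=\pm y^2/2+\mathrm{const}$ near $0$. By R2 and R4, $\Op(a)P_k\equiv\Op(a)\chi P_k\chi$ whenever $\chi(y)=1$ near $\supp a$. Hence, by R3 and R1, the trace changes by $O(1)$ if we take $P_1=\Pi$ and $\phi_2=\pm y^2/2$ on the whole line. Then $P_2=\mathbf 1(\D/N\mp y>0)$. Conjugation by $e^{\pm\ii\D^2/2N}$ fixes $\D$, sends $y$ to $y\pm\D/N$, and acts on Weyl symbols by a linear change of variables. All these changes preserve area. Thus we may assume that $P_1=\Pi$ and that $P_2$ is multiplication by the indicator of a half-line.

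\emph{An approximation of $f(M)\Op(a)$.} Write $P_k^{(1)}=P_k$ and $P_k^{(0)}=I-P_k$. For $z\in\R^2$ and $i,j\in\{0,1\}$, set $f_{ij}=f(a_0+ia_1+ja_2)$ and
\[
\mathsf m(z)=a_0(z)+a_1(z)P_1+a_2(z)P_2,\quad
\Sigma_f(z)=\sum_{i,j}f_{ij}(z)P_1^{(i)}P_2^{(j)},\quad
R_f=f(\mathsf m(0))-\Sigma_f(0).
\]
For commuting projections $R_f$ would vanish. By \eqref{eq:mellin}, as $\tau\to\pm\infty$ the matrix $P_1(\tau)$ tends exponentially fast, with all derivatives, to projections commuting with $P_2(\tau)$. After Fourier conjugation the same holds with $P_1$ and $P_2$ exchanged. Therefore $R_f$ and $[P_1,P_2]$ belong to $\mathcal Z$, and so do their products with $P_1$ and $P_2$. We define
\[
Y_f=\sum_{i,j}\Op(af_{ij})P_1^{(i)}P_2^{(j)}+\Op(a)R_f .
\]
Let $f^\sharp(x)=xf(x)$. The function
\[
\Psi(z)=\mathsf m(z)\left(\Sigma_f(z)+R_f\right)-\Sigma_{f^\sharp}(z)
=a_2(z)\sum_{i,j}f_{ij}(z)\,[P_2,P_1^{(i)}]P_2^{(j)}+\mathsf m(z)R_f
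\]
has the form $\sum_lb_l(z)Z_l$, a finite sum with smooth scalar $b_l$ and $Z_l\in\mathcal Z$. Moreover $\Psi(0)=R_{f^\sharp}$. By R2, R4 and Lemma~\ref{lem:mellin},
\[
MY_f-Y_{f^\sharp}\equiv\sum_l\Op\big(a\,(b_l-b_l(0))\big)Z_l\equiv0 .
\]
We apply this to $f_s(x)=e^{\ii sx}$. All the seminorms involved grow polynomially in $s$, so
\[
\|\partial_sY_{f_s}-\ii MY_{f_s}\|_{S,1}\le C(1+|s|)^r,\qquad Y_{f_0}=\Op(a).
\]
Duhamel's formula gives $\|e^{\ii sM}\Op(a)-Y_{f_s}\|_{S,1}\le C(1+|s|)^{r+1}$. By Fourier inversion, $f(M)\Op(a)\equiv Y_f$.

\emph{The trace.} With the left quantization, the trace of $P_2^{(j)}(af_{ij})(y,\D/N)P_1^{(i)}$ equals $N/2\pi$ times the integral of $af_{ij}$ over the corresponding quadrant. The four quadrants give the leading term. The matrices $P_1(\tau)$ and $P_2(\tau)$ are projections of rank one. Define $t\in(0,1)$ by $t^2=\tr P_1(\tau)P_2(\tau)=\frac12(1\pm\tanh\pi\tau)$. Their sum has eigenvalues $1\pm t$, and $\tr P_1^{(i)}(\tau)P_2^{(j)}(\tau)$ is $t^2$ for $i=j$ and $1-t^2$ otherwise. Hence, with $b=a_0(0)$ in \eqref{eq:B},
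\[
\tr R_f(\tau)=\Delta(t)-t^2\Delta(1),\qquad |d\tau|=\frac{dt}{\pi t(1-t^2)} .
\]
Lemma~\ref{lem:mellin} gives the logarithmic term.

If $a_k$ vanishes identically, we skip the normal form and replace $P_k$ by $0$. Then $R_f=0$ and $\Psi=0$, and the trace of $Y_f$ is given by R2 and R4.
\end{proof}

\section{Second-order distribution and numerical rank}\label{sec4}

\subsection{A model sequence}

We first study a bounded version of $G_N$ which does not see the endpoints. Let $\rho\in C_c^\infty(0,1)$, let $\lambda\in C_c^\infty(\R)$ be even, and let $V\in C^\infty(\R)$ be constant outside a compact set. All three are real. On $\ell^2(\Z)$ we define
\begin{equation}\label{eq:model}
B_N=\sum_{j=1}^N\lambda(j/N)\,\bz_j\bz_j^\top+D_N(V),\qquad\bz_j=S^*(\rho\varphi_j).
\end{equation}
In analogy with \eqref{eq:kappa}, we set $\tilde\zeta(y,\xi)=\rho(y)^2\lambda(\xi/q(y))\varsigma(\xi)^2$ and
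\[
\tilde\kappa(y,\theta)=V(y)+\sum_{k:\ |\theta+2k\pi|<q(y)}\tilde\zeta(y,\theta+2k\pi),\qquad\tilde d(y)=\tilde\zeta(y,q(y)).
\]
For $\bu\in\ell^2(\Z)$, let $\widehat{\bu}(\xi)=\sum_lu_le^{-\ii(l-1/2)\xi}$. For $\psi\in C^\infty(\T)$, let $L(\psi)$ be the Laurent operator $\widehat{\bu}\mapsto\psi\widehat{\bu}$.

\begin{proposition}\label{prop:model}
Let $u\in C_c^\infty(0,1)$ and $\psi\in C^\infty(\T)$ be real, and let $X=D_N(u)L(\psi)$. Then $B_NX\equiv XB_N$ and, for smooth $f$,
\[
\tr f(B_N)X=\frac N{2\pi}\iint u\psi f(\tilde\kappa)\,dy\,d\theta
+\log N\sum_{y\in\mathcal F}u(y)\psi(\pi)\,\mathcal B\big(f;\tilde\kappa(y,\pi),\tilde d(y)\big)+O(1).
\]
\end{proposition}

\begin{proof}
We have $B_N=S^*\mathcal KS+D_N(V)$, where $\mathcal K$ is the operator on $L^2(\R)$ with kernel $\sum_{j=1}^N\lambda(j/N)(\rho\varphi_j)(y)(\rho\varphi_j)(y')$. We change $\Theta$ outside a large compact subinterval of $(0,1)$ so that it becomes a diffeomorphism of $\R$.

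\emph{Step 1: the cutoff in the degree.} We claim that
\begin{equation}\label{eq:K}
\mathcal K\equiv\Op\left(\rho(y)^2\lambda(\xi/q(y))\right)\left(\Pi_\Theta-\Pi_{-\Theta}\right).
\end{equation}
Pass unitarily to the variable $t=\Theta(y)\in(0,\pi)\subset\T$. Let $\Lambda$ be the Fourier multiplier on $L^2(\T)$ with coefficients $\lambda(j/N)\mathbf 1_{\{1\le j\le N\}}$, and let $\mathcal R$ be the reflection $t\mapsto-t$. Then $\mathcal K$ is the sum of
\[
\rho e^{\ii\phi_0}\Lambda e^{-\ii\phi_0}\rho,\qquad\rho e^{\ii\phi_0}\Lambda\mathcal Re^{\ii\phi_0}\rho,
\]
and of their complex conjugates. The coefficients of $\Lambda$ have bounded variation, so $\|[\Lambda,e^{\ii kt}]\|_{S,1}\le C|k|$. Thus $\Lambda$ commutes with smooth functions modulo $\equiv$. The phases cancel in the first operator. The second is $\equiv0$, because $\rho$ and its reflection have disjoint supports. Adding the term $j=0$, we obtain
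\[
\mathcal K\equiv\left(\rho\,\lambda(\D_t/N)\,\rho_1\right)\left(\rho_1\mathsf P_N\,\rho\right),
\]
where $\mathsf P_N$ projects onto the frequencies $|j|\le N$, and $\rho_1\in C_c^\infty(0,\pi)$ equals $1$ on $\supp\rho$. By Poisson summation and R3, the first factor is $\equiv\Op(\rho\lambda(\xi/q))$ in the variable $y$. In that variable, the Dirichlet kernel of $\mathsf P_N$ becomes
\[
\frac{\sin N(\Theta(y)-\Theta(y'))}{\pi(y-y')}+\sum_\pm e^{\pm\ii N(\Theta(y)-\Theta(y'))}k_\pm(y,y'),
\]
with $k_\pm$ smooth and independent of $N$. The first term is the kernel of $\Pi_\Theta-\Pi_{-\Theta}$. The others are $\equiv0$ between the cutoffs. This proves \eqref{eq:K}. In particular $\|B_N\|\le C$, so we may assume that $f$ has compact support.

\emph{Step 2: aliasing.} By a partition of unity, we may assume that $u(y)\psi(\theta)$ is supported in a small neighbourhood of a point $z_0=(y_0,\theta_0)\in(0,1)\times[-\pi,\pi]$. We lift it to a function $a$ supported near $z_0$ in $\R^2$.

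The unitary Fourier transform associated with $\D/N$ sends $S\bu$ to $(2\pi)^{-1/2}\varsigma\,\widehat{\bu}$. Let $\iota\bu$ be the function whose transform is $(2\pi)^{-1/2}\mathbf 1_{\{|\xi-\theta_0|<\pi\}}\widehat{\bu}$. Then $\iota$ is an isometry. Since $\widehat{\bu}(\xi+2\pi)=-\widehat{\bu}(\xi)$, we have
\[
S=\sum_{k\in\Z}E_k\,\varsigma_k(\D/N)\,\iota,\qquad E_k=(-1)^ke^{2\pi\ii kNy},\quad\varsigma_k(\xi)=\varsigma(\xi+2k\pi),
\]
and the terms occupy disjoint frequency bands. If $b$ is a symbol supported near $z_0$, then $\iota\iota^*\Op(b)\equiv\Op(b)$ by R2, and hence
\begin{equation}\label{eq:alias}
S^*E_k\Op(b)\equiv\iota^*\Op(\varsigma_kb).
\end{equation}
Also $D_N(V)S^*\equiv S^*V$, since the difference has rank $O(N)$ and norm $O(1/N)$. The same holds for $u$. As $\varsigma(\theta_0)\ne0$, the case $k=0$ of \eqref{eq:alias} gives
\begin{equation}\label{eq:X}
D_N(V)\iota^*\Op(a)\equiv\iota^*\Op(Va),\qquad
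X=D_N(u)S^*\tfrac\psi\varsigma(\D/N)\,\iota\equiv\iota^*\Op(a)\iota ,
\end{equation}
where $\psi$ also denotes its lift near $\theta_0$.

The symbol in \eqref{eq:K} has compact support, so only a fixed finite set of indices $k$ contributes to $\mathcal KS$ modulo $\equiv$. By R2--R4, each $E_k^*\mathcal KE_k$ commutes with $\Op(\varsigma_ka)$ modulo $\equiv$. Using \eqref{eq:K} and \eqref{eq:alias}, we get
\begin{align*}
S^*\mathcal KS\,\iota^*\Op(a)&\equiv\sum_kS^*E_k\Op(\varsigma_ka)\,E_k^*\mathcal KE_k\\
&\equiv\iota^*\sum_k\Op\big(a\,\tilde\zeta(y,\xi+2k\pi)\big)\left(\Pi_{\Theta-2k\pi y}-\Pi_{-\Theta-2k\pi y}\right).
\end{align*}

\emph{Step 3: the local model.} These projections correspond to the curves $\xi=\pm q(y)-2k\pi$. At most one curve of each sign passes through $z_0$. By R4, all the other projections can be replaced by $0$ or $I$. Therefore
\[
B_N\,\iota^*\Op(a)\equiv\iota^*\Op(a)M,
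\]
with $M$ as in Proposition~\ref{prop:corner} and $\mu=\tilde\kappa$ near $z_0$. By \eqref{eq:X}, $B_NX\equiv\iota^*\Op(a)M\iota$. Both $X$ and the last operator are self-adjoint modulo $\equiv$, so taking adjoints gives $XB_N\equiv B_NX$. By R1,
\[
\tr f(B_N)X=\tr\iota\iota^*\Op(a)f(M)+O(1)=\tr\Op(a)f(M)+O(1).
\]
Two curves pass through $z_0$ exactly when $q(y_0)\in\pi\Z$ and $\theta_0=q(y_0)$ modulo $2\pi$. They are then transversal by \eqref{eq:mesh}, and
\[
a_0(z_0)=\tilde\kappa(z_0),\qquad a_1(z_0)=a_2(z_0)=\tilde d(y_0).
\]
If $q(y_0)$ is an even multiple of $\pi$, then $\tilde d(y_0)=0$. So only the fold points contribute a logarithm, and Proposition~\ref{prop:corner} completes the proof.
\end{proof}

\subsection{The two-term formula}

We can now prove the main result. We use the convention $f(\infty)=0$.

\begin{theorem}\label{thm:main}
Let the mesh satisfy \eqref{eq:mesh}, and let $\sigma_1,\dots,\sigma_N$ be the singular values of one of the following matrices:
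\begin{itemize}
\item[(I)] $H_N$, with $-1<\alpha,\beta\le3/2$. Here $\Gamma=\infty$ if $\alpha,\beta<3/2$, and otherwise $\Gamma>0$ is given by Lemma~\ref{lem:ends}.
\item[(II)] $\widehat H_N$, with $\alpha,\beta>-1$. Here $\Gamma=1$.
\end{itemize}
Then, for every $f\in C_c^\infty((-\infty,\Gamma))$,
\begin{equation}\label{eq:main}
\sum_{j=1}^Nf(\sigma_j^2)=\frac N{2\pi}\int_0^1\!\!\int_{-\pi}^{\pi}f(\kappa)\,d\theta\,dy
+\log N\sum_{y\in\mathcal F}\mathcal B\big(f;\kappa(y,\pi),d(y)\big)+O(1).
\end{equation}
Only finitely many terms of the last sum are nonzero.
\end{theorem}

\begin{proof}
A real $f$ as above is the difference of two nonincreasing functions which vanish near $+\infty$ and have derivatives in $C_c^\infty((-\infty,\Gamma))$. So we assume that $f$ is of this type. In particular $f\ge0$, and $f=0$ on $[\Gamma_1,\infty)$ for some $\Gamma_1\in(0,\Gamma)$. We fix $\Gamma_2\in(\Gamma_1,\Gamma)$ and take $\delta$ from Lemma~\ref{lem:ends}. By part (a), only the region $y\in[\delta,1-\delta]$, $|\theta|\ge\delta$ contributes to the right-hand side of \eqref{eq:main}. This proves the last assertion. Let $\mathcal T_N$ denote the sum of the two main terms. We bound $\tr f(G_N)$ from both sides, using two different models.

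\emph{Lower bound.} Choose $u\in C_c^\infty(0,1)$ and $\psi\in C^\infty(\T)$, with values in $[0,1]$, such that $u=1$ on $[\delta,1-\delta]$, $\psi=1$ for $|\theta|\ge\delta$, and $\psi=0$ for $|\theta|\le\delta/2$. Let $J\subset(0,1)$ be a compact interval containing $\supp u$ in its interior, and choose $\eta_0\in(0,1)$ with $\eta_0\max_Jq<\delta/4$. In \eqref{eq:model} we take $V=0$ and $\rho=\chi\sqrt W$, with $\chi=1$ on $J$. We take $\lambda=\ell$ on $[\eta_0,1]$ and $\lambda=0$ near $0$. Then $\tilde\kappa=\kappa$ on the support of $u\psi$, and $\tilde d=d$ on $J$. For $X=D_N(u)L(\psi)$, Proposition~\ref{prop:model} gives
\begin{equation}\label{eq:low}
\tr f(B_N)X=\mathcal T_N+O(1).
\end{equation}

Let $E$ be the projection onto the indices with $i/N\in J$. We have $\ell_j=\lambda(j/N)+O(1/N)$ for $j\ge\eta_0N$. Since $\lambda$ vanishes near $0$, Lemma~\ref{lem:columns} yields
\[
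EG_NE\equiv EB_NE+K,\qquad K=\sum_{j<\eta_0N}\left(\ell_j-\lambda(j/N)\right)E\ba_j\ba_j^\top E .
\]
We claim that $KX\equiv0$. Write $p_j(g)=\sum_{|k|<j}c_{jk}e^{\ii k\Theta}$, where $|c_{jk}|\le\max|p_j|\le Cj^C$. The $l$-th entry of $D_N(u)\ba_j$ has the form
\[
N^{-1/2}\sum_{|k|<j}c_{jk}\int_0^1A_N(l/N,t)\,e^{\ii k\Theta((l-t)/N)}\,dt,
\]
where $A_N(\cdot,t)$ is supported in $\supp u$ and has derivatives bounded uniformly in $N$ and $t$. By Poisson summation, the Fourier series of this vector at $\theta$ is a sum of integrals with phases $k\Theta(y-t/N)-N(\theta+2r\pi)y$, $r\in\Z$. For $\theta\in\supp\psi$ and $|k|<\eta_0N$, their derivatives are at least $N|\theta+2r\pi|/2$ in modulus. Repeated integration by parts gives $\|X^*\ba_j\|=O(N^{-n})$ for every $n$, uniformly for $j<\eta_0N$. Since $\ell_j\le CN$ and $\|E\ba_j\|\le C$, the claim follows.

As $EX=X$, we obtain $(EG_NE)X\equiv EB_NX\equiv XB_N$. By R1, $f(EG_NE)X\equiv Xf(B_N)$. Now $f$ is nonnegative and nonincreasing, and $\|X\|\le1$. By Cauchy interlacing and \eqref{eq:low},
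\[
\tr f(G_N)\ge\tr Ef(EG_NE)E\ge\operatorname{Re}\tr f(EG_NE)X=\mathcal T_N+O(1).
\]

\emph{Upper bound.} Choose smooth real functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1\in C_c^\infty(0,1)$ equals $1$ near $[\delta,1-\delta]$. Through $x=g(y)$ we also regard them as functions on $[-1,1]$.

We delete the first and last rows of the histopolation matrix. For $2\le i\le N-1$, we replace $U_i$ by $\min\{1,C_*/\|U_i\|_v\}U_i$. The constant $C_*\ge\sqrt{2\Gamma_2}$ is taken so large that nothing changes for $i/N\in\supp\chi_1$. We keep the notation $U_i$ and $\ba_j$, and call $G_N'$ the new matrix \eqref{eq:G}. Shrinking rows does not increase singular values, so by interlacing
\begin{equation}\label{eq:cap}
\tr f(G_N)\le\tr f(G_N')+O(1).
\end{equation}
The map $A\bu=\sum_iu_iU_i$ now has norm at most $C_*$, and $\ba_j=A^*p_j$.

We apply Lemma~\ref{lem:ims} to $F=Q_NA\bu$, with $n_0$ such that $\ell_j\ge N/(j+n_0)$. In case (II) we use Parseval's identity instead. Dropping the terms with $j>N$, we get
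\begin{equation}\label{eq:split}
G_N'\succeq\sum_{k=1}^2\sum_{j=1}^N\tilde\ell_j\,\ba_{j,k}\ba_{j,k}^\top,\qquad\ba_{j,k}=A^*Q_N\chi_kp_j .
\end{equation}
The $U_i$ have disjoint supports, so $\|\chi_kA-AD_N(\chi_k)\|\le C/N$. With \eqref{eq:decay}, this gives
\begin{equation}\label{eq:err}
\|\ba_{j,k}-D_N(\chi_k)\ba_j\|\le C\left(N^{-1}+(N+1-j)^{-2}\right).
\end{equation}
Put $\epsilon=1-\Gamma_1/\Gamma_2$. We shall use the elementary inequality
\begin{equation}\label{eq:young}
\ba\ba^\top\succeq(1-\epsilon)\bz\bz^\top-\epsilon^{-1}(\ba-\bz)(\ba-\bz)^\top .
\end{equation}

Consider first the terms with $k=2$. We apply \eqref{eq:young} with $\bz=D_N(\chi_2)\ba_j$. By \eqref{eq:err} and $\tilde\ell_j\le N/j$, the negative terms have total trace $O(1)$. By Lemma~\ref{lem:ends}(b), applied to the shrunk vectors, and by $C_*^2\ge2\Gamma_2$, the positive terms add up to at least $(1-\epsilon)\Gamma_2D_N(\chi_2^2)=\Gamma_1D_N(\chi_2^2)$.

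For $k=1$, we take $\rho=\chi_1\sqrt W$. We choose a new $\eta_0$, with $\eta_0q<\delta$ on $\supp\chi_1$, and a new even $\lambda\in C_c^\infty(\R)$ such that:
\begin{itemize}
\item $0\le\lambda\le\ell$ on $(0,1]$, and $\lambda=\ell$ on $[\eta_0,1]$;
\item $W(y)\lambda(\theta/q(y))\varsigma(\theta)^2\ge\Gamma_1$ for $y\in\supp\chi_1$ and $|\theta|\le\eta_0q(y)$;
\item for some $\eta_1>0$, we have $\lambda(j/N)\le(1-\epsilon)\tilde\ell_j$ if $j\le\eta_1N$ and $N$ is large.
\end{itemize}
This is possible when $\eta_0$ is small. In case (I) we take $\lambda\ge1/\eta_0$ on $[0,\eta_0]$. In case (II) we take $\lambda\ge1-\epsilon$ on $[0,1]$, with equality near $0$, and note that $1-\epsilon>\Gamma_1$.

By \eqref{eq:err} and Lemma~\ref{lem:columns},
\[
\|\ba_{j,1}-\bz_j\|\le r_j:=C\left(j^{-1}+(N+1-j)^{-2}\right).
\]
For $j\le\eta_1N$ we lower $\tilde\ell_j$ to $\lambda(j/N)/(1-\epsilon)$ and apply \eqref{eq:young}. The negative terms have total trace $O(\sum_jr_j^2)=O(1)$. For $j>\eta_1N$ we have $\tilde\ell_j\ge\lambda(j/N)-C/N$, and replacing $\ba_{j,1}$ by $\bz_j$ costs $O(\sum_{j>\eta_1N}r_j)=O(1)$ in trace norm.

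Altogether, \eqref{eq:split} gives $G_N'\succeq B_N+Z_N$ on the indices $2,\dots,N-1$. Here $Z_N\equiv0$ is symmetric, and $B_N$ is the model \eqref{eq:model} with $V=\Gamma_1\chi_2^2$. Away from $\supp\chi_1$, the operator $B_N$ acts as $\Gamma_1I$, and $f(\Gamma_1)=0$. Let $u\in C_c^\infty(0,1)$ equal $1$ near $\supp\chi_1$. By monotonicity and R1,
\begin{equation}\label{eq:up}
\tr f(G_N')\le\tr f(B_N)D_N(u)+O(1).
\end{equation}
Finally, $\tilde\kappa=\chi_1^2\kappa_\lambda+\chi_2^2\Gamma_1$, where $\kappa_\lambda$ is \eqref{eq:kappa} with $\lambda$ in place of $\ell$. For $y\in[\delta,1-\delta]$ and $|\theta|\ge\delta$ we have $\tilde\kappa=\kappa$ and $\tilde d=d$. Elsewhere $\tilde\kappa\ge\Gamma_1$, by Lemma~\ref{lem:ends}(a) and the choice of $\lambda$. By Proposition~\ref{prop:model} with $\psi=1$, the right-hand side of \eqref{eq:up} is $\mathcal T_N+O(1)$. Together with \eqref{eq:cap}, this completes the proof.
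\end{proof}

\begin{remark}
The integral \eqref{eq:B} vanishes for polynomials $f$ of degree at most three, and it equals $-d^4/(2\pi^2)$ for $f(x)=x^4$. The effect of a fold point therefore first appears in the fourth power of the Gram matrix.
\end{remark}

\subsection{The plunge region}

In the cases covered by Theorem~\ref{thm:main}, the range of the symbol has a gap above zero. Indeed, $\kappa\ge\zeta(y,\pi)\ge c$ wherever $\kappa>0$. We set
\[
\gamma=\min\Big\{\Gamma,\ \inf_{\kappa>0}\kappa\Big\}>0 .
\]
Since $\int_0^1q=\pi$ and $q$ tends to infinity at the endpoints, the equation $q(y)=\pi$ has finitely many solutions $y_1,\dots,y_m$, with $m\ge2$. At these points the density of the mesh equals the Chebyshev density. We write
\[
d_k=d(y_k)=
\begin{cases}
2^{\alpha+\beta+4}\pi^{-3}\,\omega_{\alpha-\frac32,\beta-\frac32}(g(y_k))&\text{in case (I)},\\[2pt]
4/\pi^2&\text{in case (II)}.
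\end{cases}
\]
Letting $\theta\uparrow\pi$ at $y=y_k$ shows that $d_k\ge\gamma$. In case (II), $\gamma=4/\pi^2$.

\begin{theorem}\label{thm:rank}
Under the assumptions of Theorem~\ref{thm:main}, for each fixed $\varepsilon\in(0,\sqrt\gamma)$,
\begin{equation}\label{eq:rank}
\#\{j:\sigma_j>\varepsilon\}=(1-\mu_0)N+\frac{\log N}{4\pi^2}\sum_{k=1}^m\log\frac{(d_k-\varepsilon^2)^2}{\varepsilon^2(2d_k-\varepsilon^2)}+o(\log N).
\end{equation}
\end{theorem}

\begin{proof}
Let $f_0$ be the indicator of $[0,\varepsilon^2]$. Choose $f_\pm\in C_c^\infty((-\infty,\gamma))$ with $0\le f_-\le f_0\le f_+\le1$ on $[0,\infty)$, and with $f_\pm=f_0$ there outside a small neighbourhood of $\varepsilon^2$. Since $\kappa$ takes no value in $(0,\gamma)$, the leading term in \eqref{eq:main} is $\mu_0N$ for both functions. At a fold point with $q>\pi$ we have $\kappa(y,\pi)\ge\gamma$, so it does not contribute. At $y_k$ we have $\kappa(y_k,\pi)=0$.

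As the neighbourhood shrinks, $\mathcal B(f_\pm;0,d_k)$ tends to the integral \eqref{eq:B} for $f_0$. For this function, $\Delta$ is the indicator of $[t_k,1]$, where $t_k=1-\varepsilon^2/d_k$. The integral equals
\[
\frac1{2\pi^2}\left(\int_{t_k}^1\frac{dt}t-\int_0^{t_k}\frac{t\,dt}{1-t^2}\right)=\frac1{4\pi^2}\log\frac{1-t_k^2}{t_k^2}.
\]
This determines $\#\{j:\sigma_j\le\varepsilon\}$ up to $o(\log N)$, and subtraction from $N$ gives \eqref{eq:rank}.
\end{proof}

In case (II) the law does not involve the weight, and it extends beyond the Jacobi family.

\begin{corollary}\label{cor:universal}
Let the mesh satisfy \eqref{eq:mesh}. Let $w=\varrho\,\omega_{\alpha,\beta}$, where $\alpha,\beta>-1$ and $\varrho$ is positive and continuous on $[-1,1]$. Define $\widehat H_N$ as in (II), using $w$ and its orthonormal polynomials. Then \eqref{eq:rank} holds with $d_k=4/\pi^2$ for every $\varepsilon\in(0,2/\pi)$, and \eqref{eq:profile} holds for every $\tau\in\R$.
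\end{corollary}

\begin{proof}
In $L^2(-1,1)$, let $\mathsf S_w$ project onto $\sqrt w$ times the step functions on the mesh, and let $\mathsf Q_w$ project onto $\sqrt w\,\mathbb P_{N-1}$. The nonzero singular values of $\widehat H_N$ are those of $\mathsf S_w\mathsf Q_w$. By uniform continuity of $\varrho$, we have $\|\mathsf S_w-\mathsf S_\omega\|\to0$.

Given a small $\eta>0$, choose a polynomial $R$, of degree $n$, with $|R/\sqrt\varrho-1|\le\eta$. Let $\mathsf Q$ project onto $R\sqrt\omega\,\mathbb P_{N-1}$. Multiplication by $R/\sqrt\varrho$ maps the range of $\mathsf Q_w$ onto that of $\mathsf Q$, so $\|\mathsf Q-\mathsf Q_w\|\le C\eta$. The ranges of $\mathsf Q$ and $\mathsf Q_\omega$ both contain $R\sqrt\omega\,\mathbb P_{N-1-n}$, so $\mathsf Q-\mathsf Q_\omega$ has rank at most $2n$. By Weyl's inequalities, for large $N$ the count for $w$ at $\varepsilon$ lies, up to $2n$, between the counts for $\omega$ at $\varepsilon\pm C\eta$. We apply Theorem~\ref{thm:rank} and let $\eta\to0$.

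The coefficient of $\log N$ is $\frac m{4\pi^2}\log\frac{t^2}{1-t^2}$, with $t=1-\pi^2\varepsilon^2/4$. It is a decreasing continuous bijection from $(0,2/\pi)$ onto $\R$. It takes the value $m\tau/4\pi^2$ when $\varepsilon$ is the limit in \eqref{eq:profile}. For large $N$, the count is therefore larger than $j_N$ at any smaller threshold, and smaller than $j_N$ at any larger one.
\end{proof}

\section{Examples}\label{sec5}

We evaluate the formulas in closed form for two of the meshes used in \cite{GNS1}.

For the uniform mesh, $g(y)=2y-1$ and $q=2/\sqrt{1-x^2}$. The only critical value of $q$ is $2$, so \eqref{eq:mesh} holds. We have $m=2$, the points $g(y_k)$ are $\pm\sqrt{1-4/\pi^2}$, and
\[
\mu_0=\sqrt{1-\frac4{\pi^2}}-\frac2\pi\arccos\frac2\pi\approx0.2105 .
\]
Take $H_N$ with $\alpha=\beta=0$. Then $\zeta=2q^3\sin^2(\xi/2)/|\xi|^3$, so $d=2$ at every fold point and $\gamma=2\sin^21$. The coefficient of $\log N$ in \eqref{eq:main} is
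\[
2\sum_{r\ge0}\mathcal B(f;b_r,2),\qquad b_r=4(2r+1)^3\sum_{k=0}^{r-1}\frac1{(2k+1)^3}.
\]
It depends only on the values of $f$ on the intervals $[0,4]$, $[108,112]$, and so on. For $0<\varepsilon<\sqrt2\sin1$, Theorem~\ref{thm:rank} reads
\[
\#\{j:\sigma_j(H_N)>\varepsilon\}=(1-\mu_0)N+\frac{\log N}{2\pi^2}\log\frac{(2-\varepsilon^2)^2}{\varepsilon^2(4-\varepsilon^2)}+o(\log N).
\]

For the exponential mesh, $g(y)=-1+2(e^y-1)/(e-1)$. With $z=e^{-y}$ we find $q^{-2}=(1-z)(ez-1)$. The only critical value of $q$ is $2\sqrt e/(e-1)<\pi$. Hence \eqref{eq:mesh} holds, and again $m=2$.

On these meshes, as on every mesh satisfying \eqref{eq:mesh}, the choice $\tau=0$ in \eqref{eq:profile} gives
\[
\lim_{N\to\infty}\sigma_{\lfloor(1-\mu_0)N\rfloor}(\widehat H_N)=\frac2\pi\sqrt{1-\frac1{\sqrt2}}\approx0.3445
\]
for all the weights of Corollary~\ref{cor:universal}. At this index the rearranged singular value symbol jumps from $2/\pi$ to $0$, so the first-order theory does not determine the limit.

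\section{Conclusions and Future Work}\label{sec6}

On smooth quasi-uniform meshes satisfying \eqref{eq:mesh}, and for the parameters and test functions of Theorem~\ref{thm:main}, the error $o(N)$ in the GLT distribution is an explicit multiple of $\log N$ plus a bounded term. The logarithm is produced at the fold points of the mesh. Those with $q=\pi$ determine the width and the shape of the fall in the singular values, and hence the numerical rank.

Some cases are not covered. For the unscaled matrix $H_N$ with $\max\{\alpha,\beta\}>3/2$, the symbol tends to zero at an endpoint. The gap then closes, and that endpoint needs a separate analysis. Graded meshes with $g'(0)=0$, such as the quadratic mesh of \cite{GNS1}, and tangential crossings also fall outside our assumptions. Finally, our thresholds are fixed. It would be useful to have a version of \eqref{eq:rank} which is uniform as $\varepsilon\to0$, and to identify the bounded term in \eqref{eq:main}.

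\end{document}
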